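\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}[#1]}

\title{Deterministic Methods Need $\tilde\Theta(\eps^{-1/2})$ Rounds of Feedback\\ to Achieve $O(\eps^{-7/4})$ Complexity for Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-stationary point of a nonconvex function with Lipschitz gradient and Hessian can be found with $O(\eps^{-7/4})$ gradient evaluations, and the heavy-ball differential equation has the same rate with a friction fixed in advance.
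The known deterministic algorithms, in contrast, inspect their own trajectory and react to it, for example by restarting.
We determine how much of this feedback is necessary.
A method has $R$ rounds if it chooses its coefficients $R$ times and otherwise only forms linear combinations of gradients.
For gradients with relative error $\eps^a$, where $a>2$ is an arbitrarily large constant, we prove that the optimal deterministic complexity is $\tilde\Theta(\eps^{-7/4}+R^{-1/4}\eps^{-15/8})$.
Thus $\tilde\Theta(\eps^{-1/2})$ rounds are necessary and sufficient for the optimal rate.
In particular, no method with predetermined coefficients attains the rate of the differential equation at this precision.
\end{abstract}

\section{Introduction}
We study the problem
\[
\min_{x\in\R^d} f(x),
\]
where $f$ is bounded below and has Lipschitz continuous gradient and Hessian, but need not be convex.
The task is to find an $\eps$-stationary point, that is, a point with $\norm{\nabla f(x)}\le\eps$.
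Gradient descent (GD) uses $O(\eps^{-2})$ gradient evaluations.
Momentum methods reduce this to $O(\eps^{-7/4})$ \cite{LL,MT1,MT2,US}, which is optimal \cite{Zhou}.

In smooth convex optimization, optimal methods can have all their coefficients fixed before the run \cite{Nes,KF}.
The nonconvex methods above are different: they measure the trajectory at every iteration and then decide whether to reset or reduce the momentum.
Okamura, Marumo, and Takeda \cite{OMT} asked whether such mechanisms are essential.
As evidence that they may not be, they showed that an average of the solution of the heavy-ball (HB) equation
\begin{equation}\label{eq:ode}
\ddot x(t)=-\alpha\dot x(t)-\nabla f(x(t))
\end{equation}
becomes $\eps$-stationary in time $O(\eps^{-7/4})$ for a suitable constant $\alpha$.
This rate has since been carried over to discrete time, by controlling the velocity \cite{US} and by randomizing the coefficients \cite{Her}.
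These results do not tell us whether a deterministic method must react to its trajectory, or how often.

We answer both questions by treating feedback as a resource.
A \emph{round} is a sequence of queries whose coefficients are chosen before it starts.
These coefficients may have any sign and size, and between rounds the method may compute anything.

\paragraph{Our contribution.}
Let $L_1$ and $L_2$ be the Lipschitz constants of the gradient and Hessian, and let $\Delta$ bound the initial gap.
We prove that the optimal complexity of deterministic methods with $R$ rounds is
\begin{equation}\label{eq:main}
\tilde\Theta\Biggl(\frac{L_1^{1/2}L_2^{1/4}\Delta}{\eps^{7/4}}
+\min\Biggl\{\frac{L_1\Delta}{\eps^2},\ \frac1{R^{1/4}}\biggl(\frac{L_2^{1/2}\Delta}{\eps^{3/2}}\biggr)^{5/4}\Biggr\}\Biggr).
\end{equation}
The first term is the known complexity with unlimited feedback.
The second term is new and has three consequences.
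\begin{itemize}
\item The complexity $O(\eps^{-7/4})$ requires $\tilde\Omega(\eps^{-1/2})$ rounds, whatever mechanism is used.
\item $O(\eps^{-1/2})$ rounds suffice. The plain HB method only has to be restarted from its best point once every $\Theta(\eps^{-5/4})$ iterations.
\item Every method with predetermined coefficients needs $\tilde\Omega(\eps^{-15/8})$ evaluations. This includes all explicit Runge--Kutta and multistep discretizations of \eqref{eq:ode} with prescribed step sizes, friction, and averaging.
\end{itemize}

These statements concern gradients with a relative error $\tau>0$.
The lower bound depends on $\tau$ only through $\log(1/\tau)$, so its exponents are unchanged even for $\tau=\exp(-\eps^{-o(1)})$.
It does not cover $\tau=0$.
For exact gradients, we prove the one-round bound for all coefficients outside a small exceptional set.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\one{\cdot}$ for an indicator.
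The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.
A tilde on $O$, $\Omega$, or $\Theta$ hides powers of the logarithm $\cL$ defined in \eqref{eq:range}.

\section{Related Work}

\paragraph{Accelerated methods for nonconvex functions.}
Table~\ref{tab} compares the available guarantees.
Carmon et al.\ \cite{CDHS0} obtained $\tilde O(\eps^{-7/4})$ by exploiting negative curvature.
Li and Lin \cite{LL} removed the logarithm with a restart test, and Marumo and Takeda \cite{MT1,MT2} gave parameter-free versions.
The works closest to our question are two successors of \cite{OMT}.
Ushiyama and Sato \cite{US} replace restarts by a damping factor that depends on the norm of the velocity, which is still feedback.
Hermant et al.\ \cite{Her} use random coefficients and no feedback, with a guarantee in expectation on an event of high probability.
Our lower bound concerns deterministic methods only.

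\begin{table}[t]
\centering
\caption{Complexity for fixed $L_1,L_2,\Delta$. In the last two rows, $R=O(\eps^{-1/2})$ and the gradients have a small relative error.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}\toprule
 & Complexity & Rounds & Mechanism\\\midrule
GD & $O(\eps^{-2})$ & $1$ & None\\
\cite{CDHS0} & $\tilde O(\eps^{-7/4})$ & Every iteration & Negative curvature\\
\cite{LL,MT1,MT2} & $O(\eps^{-7/4})$ & Every iteration & Restart test\\
\cite{US} & $O(\eps^{-7/4})$ & Every iteration & Velocity control\\
\cite{Her} & $O(\eps^{-7/4})$ & $1$ & Randomness\\\midrule
Theorem~\ref{thm:lower} & $\tilde\Omega(R^{-1/4}\eps^{-15/8})$ & $R$ & Any deterministic one\\
Theorem~\ref{thm:upper} & $O(R^{-1/4}\eps^{-15/8})$ & $R$ & Restart from the best point\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Lower bounds with unlimited feedback.}
Carmon et al.\ \cite{CDHS1,CDHS2} proved an $\Omega(\eps^{-12/7})$ bound.
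Zhou \cite{Zhou} improved it to $\Omega(\eps^{-7/4})$, and Zhang et al.\ \cite{Zhang} treated randomized methods.
These bounds limit the information that a query reveals, so they do not distinguish methods by their use of feedback.
We borrow the nonconvex chain and the adversarial choice of coordinates from \cite{CDHS1,CDHS2}.
As in \cite{Zhou}, the nonconvex nodes of our chain are joined by quadratic paths.

\paragraph{Methods with predetermined coefficients.}
Arjevani and Shamir \cite{AS} studied such methods on convex problems through the polynomials they generate on quadratics.
We use these polynomials too, including at negative curvature.
Goujaud et al.\ \cite{GTD} ruled out acceleration of the stationary HB method on strongly convex functions by interpolating prescribed gradients along a cycle.
Lemma~\ref{lem:imitate} is an interpolation result in a similar spirit.
For the relative error model, see for example \cite{dKGT}.

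\section{Analysis of Methods with Limited Feedback}
We work under the following assumption.
\begin{assumption}\label{asm}
The gradient of $f\colon\R^d\to\R$ is $L_1$-Lipschitz, its Hessian is $L_2$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}
Replacing $f$ by $x\mapsto L_2^2L_1^{-3}f(L_1x/L_2)$ changes $(L_1,L_2,\Delta,\eps)$ into $(1,1,L_2^2\Delta/L_1^3,L_2\eps/L_1^2)$.
We therefore take $L_1=L_2=1$ unless stated otherwise.

\subsection{Rounds of Feedback}
A query at $x_k$ returns the exact value $f(x_k)$ and an \emph{answer} $g_k$.
The answer is \emph{admissible} if
\begin{equation}\label{eq:oracle}
\norm{g_k-\nabla f(x_k)}\le\tau\norm{\nabla f(x_k)}.
\end{equation}

\begin{definition}
A round consists of a length $T$, offsets $o_1,\dots,o_T\in\R^d$, and a strictly lower triangular matrix $H\in\R^{T\times T}$. Its queries are
\begin{equation}\label{eq:round}
x_k=o_k-\sum_{i<k}H_{ki}\,g_i\qquad(k=1,\dots,T).
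\end{equation}
An $(N,R)$-method makes at most $N$ queries in at most $R$ rounds.
It chooses each round as an arbitrary deterministic function of the problem parameters and of all values and answers from earlier rounds.
It succeeds if one of its queries is $\eps$-stationary.
\end{definition}

Outputs, such as averages of iterates, are counted as queries.
The case $R=N$ contains all deterministic first-order methods.
The case $R=1$ contains all methods with predetermined coefficients, including those that restart at prescribed times.
A new round is needed to act on a comparison of function values, a norm, or an inner product.

\subsection{Complexity Bounds}
Throughout, we assume $0<\eps\le1$, $0<\tau\le1$, and $1\le R\le\Delta/\sqrt\eps$, and we put
\begin{equation}\label{eq:range}
\cL:=1+\log\frac{\Delta}{\tau\eps},\qquad
\cN(R):=\min\biggl\{\frac{\Delta}{\eps^2},\ \frac{\Delta^{5/4}}{R^{1/4}\eps^{15/8}}\biggr\}.
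\end{equation}
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property.
Suppose that $\eps\le c\cL^{-9}$, $N\le c\cL^{-4}\cN(R)$, and $d\ge e^{27\cL}$.
For every $(N,R)$-method on $\R^d$, there are a function satisfying Assumption~\ref{asm} and admissible answers such that $\norm{\nabla f(x)}\ge2\eps$ at every query $x$.
\end{theorem}

It is matched by a restarted discretization of \eqref{eq:ode}.

\begin{theorem}\label{thm:upper}
There are $c,C>0$ with the following property.
If $\tau\le c\eps^2/\Delta$, then in every dimension some $(N,R)$-method with $N\le C\cN(R)$ succeeds for all functions satisfying Assumption~\ref{asm} and all admissible answers.
\end{theorem}

At $R=\lfloor\Delta/\sqrt\eps\rfloor$ we have $\cN(R)=O(\Delta\eps^{-7/4})$.
More rounds cannot improve this order: by \cite{Zhou}, if $\eps\le c\min\{1,\Delta^{2/3}\}$, every deterministic method needs $c\Delta\eps^{-7/4}$ queries in sufficiently high dimension, even with exact gradients.
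Undoing the normalization gives \eqref{eq:main} and the following corollary.

\begin{corollary}
Fix $L_1,L_2,\Delta$, and $a>2$, and let $\tau=\eps^a$.
As $\eps\to0$, the optimal dimension-free complexity with $R$ rounds is $\tilde\Theta(\eps^{-7/4}+R^{-1/4}\eps^{-15/8})$, uniformly over all $R\ge1$.
The least number of rounds that permits complexity $O(\eps^{-7/4})$ is $\tilde\Theta(\eps^{-1/2})$.
\end{corollary}

The dependence on $\Delta$ is also informative.
If $R\le\Delta\sqrt\eps$, then $\cN(R)=\Delta\eps^{-2}$, and no method improves on GD by more than logarithmic factors.

For a single round, the perturbation can be moved from the gradients to the coefficients.

\begin{theorem}\label{thm:exact}
There is $c>0$ with the following property.
Let $0<\gamma<1$ and $\cL':=1+\log(\Delta/(\gamma\eps))$.
Suppose that $\eps\le c(\cL')^{-9}$ and $N\le c(\cL')^{-4}\cN(1)$.
Draw $H_{ki}$ for $1\le i<k\le N$ independently and uniformly from arbitrary intervals of length $\gamma$.
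With probability at least $1-\gamma$, there is a function satisfying Assumption~\ref{asm} with constants $(2,2,2\Delta)$ for which none of the exact iterates $x_k=-\sum_{i<k}H_{ki}\nabla f(x_i)$ is $\eps$-stationary.
\end{theorem}

The function in Theorem~\ref{thm:exact} depends on the drawn coefficients, so there is no conflict with \cite{Her}.

\subsection{Proof of Theorem~\ref{thm:lower}}
We first describe the idea, ignoring logarithms.
The hard function contains a chain in which each link lowers the value by $\eps^{3/2}$.
If a round passes more than a few links per $K$ queries, its coefficients must amplify small signals on some quadratic.
A few queries cannot distinguish even a concave quadratic from a function that rises between them.
We can therefore make such a round diverge while adding only $K^4\eps^{3/2}$ to the gap.
Magnified copies of the links sustain the divergence, so this price is paid only once per round.
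A successful method must then satisfy $N/K+RK^4\gtrsim\Delta\eps^{-3/2}$, and we optimize over $K\lesssim\eps^{-1/2}$.

Call a smooth function \emph{regular} if its gradient and Hessian are $1$-Lipschitz.
A sum of regular functions of disjoint sets of coordinates is regular, because its Hessian is block diagonal.

Fix a smooth $\phi\colon\R\to\R$ with $\phi(0)=0$ and $|\phi''|,|\phi'''|\le C_\phi$, where $C_\phi\ge1$, such that
\[
0\le-\phi'(w)\le\min\{|w|,1\},\qquad
\phi'=0\text{ on }[1,\infty),\qquad
\phi'\le-\tfrac18\text{ on }(-\infty,-\tfrac14]\cup[\tfrac14,\tfrac12].
\]
Then $\phi(w)\ge-\frac12\min\{w^2,1\}$.
For integers $n,M\ge2$ and $u=(u(1),\dots,u(Mn-1))$, define
\[
F(u):=\frac n2\sum_{t=1}^{Mn}\bigl(u(t)-u(t-1)\bigr)^2+\sum_{j=1}^{M-1}\phi(u(jn)),
\qquad u(0):=1,\quad u(Mn):=0.
\]
We call the indices $t$ \emph{nodes}. Note that $F(0)-\inf F\le(n+M)/2$.

\begin{lemma}\label{lem:chain}
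Let $w_j:=u(jn)$ and $\eta:=\sqrt n\,\norm{\nabla F(u)}$.
If $w_{M-1}=0$, then $\eta\ge1/200$ and $\max_j|w_j|\le201M^2\eta$.
\end{lemma}
\begin{proof}
Put $s_j:=w_j-w_{j-1}$, so that $s_M=0$.
The tent vector $t\mapsto\max\{0,1-|t-jn|/n\}$ has norm at most $\sqrt n$.
Its inner product with $\nabla F(u)$ is $s_j-s_{j+1}+\phi'(w_j)$. Hence
\begin{equation}\label{eq:slope}
|s_{j+1}-s_j-\phi'(w_j)|\le\eta\qquad(1\le j<M).
\end{equation}

Suppose that $\eta<1/200$, and let $i\le M-1$ be the first index with $w_i<1/2$.
Then $s_i<0$, and either $\phi'(w_i)\le-1/8$ or $s_i<-1/4$.
In both cases $s_{i+1}\le-1/8+\eta$.
Assume inductively that $s_{i+1},\dots,s_j\le-1/16$ with $j<M$.
Then $w_{i+1},\dots,w_j$ are below $1/2$, and at most eight of them lie in $(-1/4,1/4)$.
By \eqref{eq:slope}, the slope increases by at most $\eta$ at these indices and does not increase at the others.
Thus $s_{j+1}\le-1/8+9\eta\le-1/16$.
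The induction gives $s_M\le-1/16$, a contradiction.

Now \eqref{eq:slope} gives $|s_{j+1}-s_j|\le1+\eta\le201\eta$.
Summing twice from $s_M=w_M=0$ proves the second claim.
\end{proof}

The next lemma imitates an indefinite quadratic at a few points.
Only the points near the origin contribute to the gap.

\begin{lemma}\label{lem:imitate}
There are $\theta_0,C>0$ with the following property.
Let $0<\theta\le\theta_0$ and $\kappa\ge1$.
Let $A$ be a symmetric matrix with $\norm A\le\theta/\kappa$, and let $Y$ be a set of at most $\kappa$ points.
Then there is a regular $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$,
\[
\nabla\psi(y)=Ay\quad(y\in Y),\qquad
\inf\psi\ge-C\theta^3\,\#\{y\in Y:\norm y\le\kappa\}.
\]
\end{lemma}
\begin{proof}
Let $\rho:=C_0\theta$, with $C_0$ chosen below, and define
\[
t(y):=\sqrt{\rho^2+\norm y^2},\qquad
\varphi(t):=\kappa\log(\kappa\rho+t),\qquad
h(t):=1/\varphi'(t)=\rho+t/\kappa.
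\]
Let $Z:=\varphi(t(Y))$.
Mollify the indicator of $\{s:\operatorname{dist}(s,Z)\ge1/32\}$ with a fixed kernel supported in $(-1/32,1/32)$.
This gives a smooth $\omega\colon\R\to[0,1]$ that vanishes on $Z$, equals $1$ at distance at least $1/16$ from $Z$, and satisfies $|\omega'|,|\omega''|\le C$. Set
\[
\psi(y):=\frac12\ip y{Ay}+\frac{4\theta}\kappa\int_\rho^{t(y)}s\,\omega(\varphi(s))\,ds.
\]
With $\chi:=\omega\circ\varphi\circ t$, we have $\nabla\psi(y)=Ay+(4\theta/\kappa)\chi(y)y$, which gives the required gradients.

Since $\norm{\nabla t}\le1$, $\norm{\nabla^2t}\le1/t\le2/h$, and $|\varphi''|\le h^{-2}$, we have $\norm{\nabla\chi}\le C/h$ and $\norm{\nabla^2\chi}\le C/h^2$.
Together with $\norm y\le\kappa h$, this gives $\norm{\nabla^2\psi}\le C\theta$ and $\norm{\nabla^3\psi}\le C\theta/\rho$.
Choose $C_0$ large and then $\theta_0$ small, so that $\psi$ is regular and $\rho\le1/3$.

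For the lower bound, fix $y$ and write $t=t(y)$. We have
\begin{equation}\label{eq:psi}
\psi(y)\ge\frac\theta\kappa\int_\rho^ts\bigl(4\omega(\varphi(s))-1\bigr)\,ds.
\end{equation}
Let $q\le\kappa$ be the number of $y'\in Y$ with $\varphi(t(y'))\le\varphi(t)+1/16$.
The set of $s\in[\rho,t]$ with $\omega(\varphi(s))\ne1$ has measure at most $qh(t)/8\le(q\rho+t)/8$.
If its measure is at most $(t-\rho)/2$, then $\psi(y)\ge0$, because $4\int_\rho^{(t+\rho)/2}s\,ds\ge\int_\rho^ts\,ds$.

Otherwise $q\ge1$ and $4(t-\rho)<q\rho+t$, so $t\le2q\rho$.
Each of the $q$ points then satisfies $\kappa\rho+t(y')\le3e^{1/16}\kappa\rho$, and hence $\norm{y'}\le3\kappa\rho\le\kappa$.
Finally, \eqref{eq:psi} gives $\psi(y)\ge-\theta t^2/(2\kappa)\ge-2\theta\rho^2q$.
\end{proof}

Quadratics test the polynomials of a method at real arguments.
To bound their coefficients, we need to control them on a complex disk.

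\begin{lemma}\label{lem:poly}
Let $K=2^m$ with $m\ge1$, and let $\Lambda\ge e$.
Suppose that a real polynomial $P$ of degree at most $K$ satisfies $|P|\le\Lambda^{2^l}$ on $[-2^l,2^l]$ for $l=0,\dots,m$.
Then $|P(z)|\le\Lambda^{9m}$ for all complex $z$ with $|z|\le1$.
\end{lemma}
\begin{proof}
For real $t$, the assumption bounds $\log|P(t)|$ by $2\log\Lambda$ if $|t|\le2$, and by $2|t|\log\Lambda$ if $2\le|t|\le K$.
For $|t|\ge K$, the extremal property of Chebyshev polynomials gives $|P(t)|\le\Lambda^K(2|t|/K)^K$.
We may assume that $P\ne0$ and that $z$ is not real.
The Poisson inequality for a half-plane states that
\[
\log|P(z)|\le\int_\R\log|P(t)|\,\frac{|\operatorname{Im}z|}{\pi|t-z|^2}\,dt.
\]
The kernel has mass one and is at most $4/(\pi t^2)$ for $|t|\ge2$. Therefore
\[
\log|P(z)|\le2\log\Lambda+\frac8\pi\Bigl(2\log\frac K2\,\log\Lambda+\log\Lambda+1+\log2\Bigr)\le9m\log\Lambda.\qedhere
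\]
\end{proof}

We now fix the parameters:
\begin{gather*}
Q:=e^{3\cL},\qquad\Lambda:=Q^{10},\qquad n:=\lceil(9\log_2Q+3)\log_2\Lambda\rceil,\\
\mu:=20n^{1/4}\sqrt\eps,\qquad r:=C_\phi\mu,\qquad\nu:=8n\mu,\qquad M:=\lfloor\Delta/(2\mu r^2)\rfloor.
\end{gather*}
For a small constant $c_1\le\min\{\theta_0,1\}$, let $K=2^m$ be the largest power of two with
\begin{equation}\label{eq:K}
K\le c_1\min\Bigl\{\frac1\nu,\ \Bigl(\frac{\Delta}{R\cL\nu^3}\Bigr)^{1/4}\Bigr\}.
\end{equation}
We have $n=\Theta(\cL^2)$, $\nu=\Theta(\cL^{5/2}\sqrt\eps)$, and $M=\Theta(\Delta(\cL\eps)^{-3/2})$.
It follows that $MK=\Omega(\cL^{-4}\cN(R))$.
Recall that $\Delta/R\ge\sqrt\eps$, which also gives $Q\ge\max\{\eps^{-3/2},\Delta\eps^{-2}\}$.
If the constant $c$ in Theorem~\ref{thm:lower} is small enough in terms of $c_1$, its hypotheses therefore imply
\begin{equation}\label{eq:sizes}
\begin{gathered}
K\ge2,\qquad M\ge16R+n,\qquad N\le MK/16,\qquad \mu(4n+C_\phi)\le\nu\le1,\\
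\max\{201,\,n,\,N,\,M,\,K,\,1/\nu,\,1/\eps,\,1/\tau\}\le Q.
\end{gathered}
\end{equation}
In particular, $2^n\ge\Lambda^{9m+3}$.

The hard function $f$ is a sum of regular \emph{components} on disjoint sets of coordinates.
The first component is the \emph{chain} $\mu r^2F(\cdot/r)$.
It is regular by \eqref{eq:sizes} and the choice of $r$, and its gap is at most $\mu r^2M\le\Delta/2$.
The following key lemma supplies the other components, one round at a time.

\begin{lemma}\label{lem:round}
Consider a round of length $T\le N$ whose offsets vanish on the nodes $t>Jn$, where $J\ge0$.
Let $B:=\lceil T/K\rceil$, and suppose that $J':=J+4B\le M-2$.
We can add components to $f$, on at most $Q^7$ fresh coordinates where the offsets vanish, and answer the queries so that the following hold.
\begin{itemize}
\item[(a)] Each new component is regular and has value and gradient zero at its origin. The sum of their infima is at least $-C\cL\nu^3K^4$.
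\item[(b)] All queries and answers vanish on the nodes $t>J'n$.
\item[(c)] All answers are admissible, and $G_k:=\norm{\nabla f(x_k)}\ge2\eps$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
The recursion \eqref{eq:round} acts on each component separately.
Each new component will have a \emph{lifetime}, which is an initial segment of $\{1,\dots,T\}$.
During its lifetime we prescribe positions and answers that satisfy \eqref{eq:round} with zero offsets, so the method visits exactly these positions.
Afterwards we answer with its exact gradient.
Components added in earlier rounds are also answered exactly.

Divide the queries into \emph{blocks}, with query $k$ in block $b(k):=\lceil k/K\rceil$.
The construction depends on a shift $\sigma\in\{1,\dots,B\}$, which is chosen in Step 5.

\medskip\noindent\emph{Step 1: the chain.}
Let $ru_k$ be the chain part of $x_k$, and put $w_{j,k}:=u_k(jn)$.
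We answer with $\mu r\nabla F(u_k)$ on the nodes $t\le J'n$ and with zero on the others.
This gives (b), and $(u_k)$ does not depend on $\sigma$ or on any other component.
Lemma~\ref{lem:chain} gives $G_k\ge\mu r/(200\sqrt n)\ge2\eps$. Define
\[
D_{j,b}:=r\Lambda^{j-J-2b-\sigma},\qquad
a_k:=\mu\max_{J\le j\le J'}D_{j,b(k)}|w_{j,k}|.
\]
The only error in the chain is at node $J'n+1$.
Its size is $\mu rn|w_{J',k}|\le na_k/\Lambda$, since $D_{J',b}\ge r\Lambda$ for all $b\le B$.

\medskip\noindent\emph{Step 2: magnified links.}
Put $t_j:=(j+1)n$ for $J<j<J'$, and $t_{J'}:=J'n+1$.
For a vector $z$ indexed by $S_j:=\{t:(j-1)n<t<t_j\}$ and extended by zero at both ends, let
\[
F_j(z):=\frac n2\sum_{t=(j-1)n+1}^{t_j}\bigl(z(t)-z(t-1)\bigr)^2+\phi(z(jn)).
\]
Write $w=z(jn)$.
By the Cauchy--Schwarz inequality, the quadratic part is at least $w^2$, so $F_j\ge0=F_j(0)$.
The tent on $S_j$ with value one at $jn$ has norm at most $\sqrt n$.
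Its inner product with $\nabla F_j(z)$ is $(1+n/(t_j-jn))w+\phi'(w)$. Hence
\begin{equation}\label{eq:coercive}
\norm{\nabla F_j(z)}\ge|z(jn)|/\sqrt n.
\end{equation}

For each $J<j\le J'$ and $1\le b\le B$ with $D:=D_{j,b}\ge r$, add the regular component $\mu D^2F_j(\cdot/D)$.
Its lifetime ends with block $b$.
It follows a magnified copy of the chain trajectory, from which we subtract the linear response to its left boundary during block $b$.

To define this precisely, let $e_1,e_2,\dots,e_{\rm last}$ be the coordinate vectors of $S_j$, so that $e_n$ corresponds to node $jn$.
Let $A$ be the $(n-1)\times(n-1)$ tridiagonal matrix with $2n$ on the diagonal and $-n$ next to it. Define
\[
v_k:=w_{j-1,k}\one{b(k)=b},\qquad
\zeta_k:=-\mu\sum_{i<k}H_{ki}(A\zeta_i-nv_ie_1)\in\R^{n-1}.
\]
Padding vectors in $\R^{n-1}$ with zeros, we prescribe the position $Dz_k$ and the answer $\mu D\xi_k$, where
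\[
z_k:=u_k|_{S_j}-\zeta_k,\qquad
\xi_k:=\nabla F(u_k)|_{S_j}-(A\zeta_k-nv_ke_1).
\]
These satisfy \eqref{eq:round} by linearity, because the offsets of the chain vanish on $S_j$.
We have $z_k(jn)=w_{j,k}$ and
\begin{equation}\label{eq:linkerror}
\xi_k-\nabla F_j(z_k)=-n(w_{j-1,k}-v_k)e_1-nw_{j+1,k}e_{\rm last}-n\zeta_k(n-1)e_n.
\end{equation}
This also holds for $j=J'$, since $u_k(J'n+1)=w_{J'+1,k}=0$.

We next compare $a_k$ with $G_k$.
If $D_{j,b(k)}\ge r$, then $j>J$, and \eqref{eq:coercive} gives $\mu D_{j,b(k)}|w_{j,k}|\le\sqrt n\,G_k$.
If $D_{j,b(k)}<r$, then Lemma~\ref{lem:chain} bounds the same quantity by $201M^2\sqrt n\,G_k$. Therefore
\begin{equation}\label{eq:a}
a_k\le Q^4G_k.
\end{equation}

\medskip\noindent\emph{Step 3: amplifiers.}
These components will make $G_k$ large compared with the last term of \eqref{eq:linkerror}. Define
\begin{equation}\label{eq:P}
P_{ki}(\lambda):=\bigl[(I+\lambda H)^{-1}H\bigr]_{ki}=\sum_{q\ge0}(-\lambda)^q(H^{q+1})_{ki}.
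\end{equation}
This polynomial vanishes if $k\le i$, and it has degree less than $K$ if $b(k)=b(i)$.

For each $l=0,\dots,m$, divide each block $b$ into consecutive intervals of length $\kappa_l:=K/2^l$, the last one possibly shorter.
Number them $s=1,2,\dots$, so that $s\le2^l$.
For each triple $(b,l,s)$, we add a component whose lifetime ends with interval $s$.
Its coordinates are the pairs $(i,\lambda)$ with $b(i)=b$ and
\[
\lambda\in E_l:=\{\pm q\,2^l\nu/(2K^2):q=1,\dots,2K^2\}.
\]
In coordinate $(i,\lambda)$, we prescribe the position and the answer
\[
y_k(i,\lambda):=\Lambda^{-s}a_iP_{ki}(\lambda)
\qquad\text{and}\qquad
\lambda y_k(i,\lambda)-\Lambda^{-s}a_i\one{k=i}.
\]
They satisfy \eqref{eq:round}, because the matrix $P=(P_{ki}(\lambda))$ obeys $P=H-\lambda HP$.
The component is the function $\psi$ of Lemma~\ref{lem:imitate} for the matrix $\operatorname{diag}(\lambda)$, with $\theta=K\nu$, $\kappa=\kappa_l$, and
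\[
Y:=\{y_k: k\text{ is in interval }s\text{ of block }b,\ \norm{y_k}\ge\eps/\Lambda\}.
\]

Let $k$ be in interval $s$ of block $b$.
Either $\norm{y_k}<\eps/\Lambda$, or $y_k\in Y$ and $G_k\ge\nu\norm{y_k}/(2K^2)$. In both cases,
\begin{equation}\label{eq:y}
\norm{y_k}\le Q^4G_k.
\end{equation}
Thus $a_i|P_{ki}|\le\Lambda^{2^l}Q^4G_k$ on $E_l$ whenever $b(i)=b(k)$.

Every point of $[-2^l\nu,2^l\nu]$ is within $2^l\nu/(2K^2)$ of $E_l$.
On this interval, Markov's inequality gives $\max|P_{ki}'|\le K^2(2^l\nu)^{-1}\max|P_{ki}|$.
The maximum of $|P_{ki}|$ on the interval is therefore at most twice its maximum on $E_l$.
Applying Lemma~\ref{lem:poly} to $a_iP_{ki}(\nu\,\cdot)/(2Q^4G_k)$ yields
\begin{equation}\label{eq:disk}
a_i\max_{\lambda\in\mathbb C,\,|\lambda|\le\nu}|P_{ki}(\lambda)|\le2Q^4\Lambda^{9m}G_k
\qquad\text{if }b(i)=b(k).
\end{equation}

\medskip\noindent\emph{Step 4: the errors.}
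We show that every component has error at most $3nQ^4G_k/\Lambda$ at query $k$.
For the chain, this follows from Step 1 and \eqref{eq:a}.

Consider an amplifier $(b,l,s)$ during its lifetime.
Its error is at most $a_k/\Lambda$ if $y_k\in Y$, and at most $a_k/\Lambda+2\norm{y_k}$ in any case.
If $y_k\notin Y$, there are three possibilities.
Before block $b$, we have $y_k=0$.
In an interval $s'<s$ of block $b$, the vector $y_k$ is $\Lambda^{s'-s}$ times the position of amplifier $(b,l,s')$, so \eqref{eq:y} gives $\norm{y_k}\le Q^4G_k/\Lambda$.
In interval $s$, we have $\norm{y_k}<\eps/\Lambda\le G_k/\Lambda$.
The claim follows from \eqref{eq:a}.

Consider a magnified link $(j,b)$ with $b(k)\le b$.
Its error is $\mu D_{j,b}$ times \eqref{eq:linkerror}.
The first term occurs only if $b(k)<b$, and then $D_{j,b}\le D_{j-1,b(k)}/\Lambda$.
For the second term, $D_{j,b}\le D_{j+1,b(k)}/\Lambda$.
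Each of them therefore contributes at most $na_k/\Lambda$.

The third term occurs only if $b(k)=b$. Solving the recursion for $\zeta_k$ gives
\[
\zeta_k=n\sum_{q\ge0}\mu^{q+1}(H^{q+1}v)_k(-A)^qe_1.
\]
Since $A$ is tridiagonal, only terms with $q\ge n-2$ contribute to $\zeta_k(n-1)$.
By \eqref{eq:P} and Cauchy's estimate, $|(H^{q+1})_{ki}|\le\nu^{-q}\max_{|\lambda|\le\nu}|P_{ki}(\lambda)|$.
Using $\mu\norm A\le\nu/2$ and $8n\mu\le1$, we obtain
\[
|\zeta_k(n-1)|\le2^{-n}\sum_{i:\,b(i)=b}|w_{j-1,i}|\max_{|\lambda|\le\nu}|P_{ki}(\lambda)|.
\]
For these $i$, we have $\mu D_{j,b}|w_{j-1,i}|\le\Lambda a_i$.
Hence \eqref{eq:disk} and $2^n\ge\Lambda^{9m+3}$ give
\[
\mu D_{j,b}|\zeta_k(n-1)|\le2^{-n}K\Lambda\cdot2Q^4\Lambda^{9m}G_k\le Q^4G_k/\Lambda,
\]
which proves the claim for the links.

At most $1+4B^2+(m+1)T\le Q^3$ components have an error.
The total error is thus at most $3nQ^7G_k/\Lambda\le G_k/Q\le\tau G_k$, which proves (c).
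Each new component has dimension at most $\max\{2n,4K^3\}\le Q^4$, so at most $Q^7$ coordinates are used.

\medskip\noindent\emph{Step 5: the choice of $\sigma$.}
The magnified links are nonnegative, so only the amplifiers matter for (a).
For each pair $(k,l)$, consider the position $y_k$ in the level-$l$ amplifier whose interval contains $k$.
Call the pair \emph{costly} if $\eps/\Lambda\le\norm{y_k}\le K$.
By Lemma~\ref{lem:imitate}, the sum of the infima is at least $-C(K\nu)^3$ times the number of costly pairs.

Each $a_i$, and hence each $y_k$, is $\Lambda^{-\sigma}$ times a quantity independent of $\sigma$.
Since $K\Lambda/\eps<\Lambda^2$, a pair is costly for at most two values of $\sigma$.
Some $\sigma$ therefore has at most $2(m+1)T/B\le2(m+1)K$ costly pairs.
As $m=O(\cL)$, this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Start with the chain alone and $J=0$.
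We assign orthonormal vectors of $\R^d$ to the coordinates of $f$ as the run proceeds.
When the method announces a round, apply Lemma~\ref{lem:round}.
To the nodes $Jn<t\le J'n$ and to the new components, assign vectors orthogonal to all previously assigned vectors and all offsets announced so far.
Return the answers of the lemma and the values of the current $f$, and replace $J$ by $J'$.

By \eqref{eq:sizes}, we always have $J'\le4N/K+4R\le M/2\le M-2$, so the lemma applies in every round.
At the end, assign vectors to the remaining nodes in the same way.
The required dimension is at most $N+Mn+RQ^7\le Q^9\le d$.

Every query lies in the span of the offsets and vectors available in its round.
Its coordinates along vectors assigned later are therefore zero.
By (a), later components change neither the value nor the gradient at that query.
The whole run is thus valid for the final function, and (c) holds at every query.
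This function is regular, and (a) and \eqref{eq:K} give
\[
f(0)-\inf f\le\Delta/2+CR\cL\nu^3K^4\le\Delta/2+Cc_1^4\Delta\le\Delta
\]
when $c_1$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For any admissible answer $g$ at $x$, the Lipschitz continuity of the gradient gives
\begin{equation}\label{eq:descent}
f(x-g)\le f(x)-\tfrac12(1-\tau^2)\norm{\nabla f(x)}^2.
\end{equation}
Put $\delta:=\Delta/R\ge\sqrt\eps$.
If $\delta\ge\eps^{-1/2}$, then $\cN(R)=\Delta\eps^{-2}$, and GD suffices by \eqref{eq:descent}.
Otherwise, set
\[
h:=\tfrac12\eps^{1/8}\delta^{-1/4}\le\tfrac12,\qquad S:=\lceil\eps^{-1/4}/h\rceil,\qquad a:=1/S,\qquad T:=\lceil1200h^2S^3\delta/\eps\rceil.
\]
Then $T=O(\delta^{5/4}\eps^{-15/8})=O(\Delta\eps^{-2})$, so the hypothesis on $\tau$ ensures $48\tau T\le1$.
We also have $T\ge2S$ and $T\ge\sqrt\delta/\eps$.

A round starts from a point $x_0$ with $v_{-1}=0$ and runs
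\begin{equation}\label{eq:hb}
(1+a)v_k=(1-a)v_{k-1}-hg_k,\qquad x_{k+1}=x_k+hv_k.
\end{equation}
This is the central difference scheme for \eqref{eq:ode} with $\alpha=2a/h$.
The round queries $x_k$ and $x_k-g_k$ for $0\le k\le T$, and the averages $\bar x_s:=\frac1S\sum_{k=s+1}^{s+S}x_k$ for $0\le s<T-S$.
All these queries have the form \eqref{eq:round}.

The step size keeps \eqref{eq:hb} stable until the value has dropped by $\delta$.
Later iterates may diverge, but the round has then already made enough progress.
The proof below uses the energy and averaging argument of \cite{OMT}, which has discrete predecessors in \cite{LL,MT1,MT2}, with the classical modified energy of the Verlet scheme.

\begin{lemma}\label{lem:hb}
Either some query of the round has value less than $f(x_0)-\delta$, or some $\bar x_s$ is $\eps$-stationary.
\end{lemma}
\begin{proof}
Add a constant so that $f(x_0)=\delta$, and suppose that all queried values are nonnegative.
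By \eqref{eq:oracle} and \eqref{eq:descent}, both $\norm{g_k}^2$ and $\norm{\nabla f(x_k)}^2$ are at most $4f(x_k)$. Define
\[
p_k:=(1-a)v_{k-1}-\tfrac h2g_k=(1+a)v_k+\tfrac h2g_k,\qquad
\Phi_k:=f(x_k)+\tfrac12\norm{p_k}^2-\tfrac{h^2}8\norm{g_k}^2.
\]
Then $\Phi_0=\delta$ and $\Phi_k\ge\frac12f(x_k)+\frac12\norm{p_k}^2\ge0$.
Expressing $p_k$ and $p_{k+1}$ through $v_k$ gives
\[
\Phi_{k+1}-\Phi_k=f(x_{k+1})-f(x_k)-\tfrac h2\ip{g_k+g_{k+1}}{v_k}+\tfrac{ah}2\ip{g_{k+1}-g_k}{v_k}-2a\norm{v_k}^2.
\]
The trapezoidal rule gives $f(y)-f(x)\le\frac12\ip{\nabla f(x)+\nabla f(y)}{y-x}+\frac1{12}\norm{y-x}^3$ for a $1$-Lipschitz Hessian \cite[Lemma~3.2]{MT1}. Hence
\[
\Phi_{k+1}-\Phi_k\le\tfrac{h^3}{12}\norm{v_k}^3-\tfrac32a\norm{v_k}^2+\tau\norm{v_k}\bigl(\norm{\nabla f(x_k)}+\norm{\nabla f(x_{k+1})}\bigr).
\]

If $\Phi_k\le2\delta$, then $f(x_k)\le4\delta$ and $\norm{p_k}\le2\sqrt\delta$.
Thus $\norm{v_k}$ and $\norm{\nabla f(x_k)}$ are at most $4\sqrt\delta$, and $\norm{\nabla f(x_{k+1})}\le8\sqrt\delta$.
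Since $h^3\sqrt\delta=h\eps^{1/4}/4\le a$, we obtain
\[
\Phi_{k+1}\le\Phi_k-a\norm{v_k}^2+48\tau\delta.
\]
By induction, $\Phi_k\le2\delta$ for all $k\le T$, and $\sum_{k<T}\norm{v_k}^2\le2S\delta$.

Averaging over the $T-S\ge T/2$ values of $s$, we find one with
\[
V:=\norm{v_s}^2+\norm{v_{s+S}}^2+\frac1S\sum_{k=s+1}^{s+S}\norm{v_k}^2\le\frac{12S\delta}T\le\frac{\eps}{100h^2S^2}.
\]
Summing \eqref{eq:hb} gives
\[
h\sum_{k=s+1}^{s+S}g_k=(1-a)(v_s-v_{s+S})-2a\sum_{k=s+1}^{s+S}v_k,
\]
whose norm is at most $4\sqrt V$.
Each $x_k$ in this window is within $hS\sqrt V$ of $\bar x_s$.
Expand $\nabla f(x_k)$ around $\bar x_s$ and average over the window. The linear terms cancel, so
\[
\norm{\nabla f(\bar x_s)}\le\frac{4\sqrt V}{hS}+\frac{h^2S^2V}2+4\tau\sqrt\delta
\le\frac{2\eps}5+\frac\eps{200}+\frac\eps{12}<\eps,
\]
where we used $hS\ge\eps^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
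Start the first round at the origin, and each later round at the query with the smallest value so far.
The value cannot decrease by more than $\Delta/R$ in each of $R$ rounds.
By Lemma~\ref{lem:hb}, some round therefore queries an $\eps$-stationary point.
The number of queries is $O(RT)=O(\cN(R))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
When the queries are well separated, the errors can be built into the function.

\begin{proof}
Put $\beta:=\gamma^2/(2N^3)$ and $\tau:=c_2\beta^2\eps$, where $c_2$ is a small constant.
Then $\cL=O(\cL')$.
Hence the construction of Lemma~\ref{lem:round} applies with $R=1$, $T=N$, and zero offsets.

Fix $\sigma$.
The coordinates of the construction do not depend on $H$, and the answer $g_i$ depends only on the first $i$ rows of $H$.
Indeed, this holds for the prescribed answers, and the function $\psi$ of an amplifier is used for answers only after its set $Y$ is complete.
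For $i<k$, we thus have $x_k-x_i=-H_{ki}g_i+z$, where $g_i$ and $z$ do not depend on $H_{ki}$.
The event $\norm{x_k-x_i}<\beta\norm{g_i}$ therefore has probability at most $2\beta/\gamma$.
There are at most $N^3$ triples $(\sigma,i,k)$, so with probability at least $1-\gamma$ none of these events occurs.

In that case, take $\sigma$ from Step 5.
For $i<k$, we have $G_i\le2\norm{x_k-x_i}/\beta$ and $G_k\le G_i+\norm{x_k-x_i}\le3\norm{x_k-x_i}/\beta$.
The balls with centers $x_k$ and radii $\rho_k:=\beta G_k/6$ are thus disjoint.
Let $e_k:=g_k-\nabla f(x_k)$.
Fix a smooth $\chi\colon\R\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$, and add to $f$ the function
\[
\sum_k\bigl(\ip{e_k}{x-x_k}+\rho_k\norm{e_k}\bigr)\,\chi\bigl(\norm{x-x_k}^2/\rho_k^2\bigr).
\]
It is nonnegative and has gradient $e_k$ at $x_k$.
Its second and third derivatives are bounded by $C\tau/\beta$ and $C\tau/(\beta^2\eps)$, both at most one when $c_2$ is small.
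Its value at $x_1=0$ is at most $\tau G_1^2\le2\tau\Delta\le\Delta$.
The sum therefore satisfies Assumption~\ref{asm} with constants $(2,2,2\Delta)$.
Its exact gradient at $x_k$ is $g_k$, so the exact run visits the same points, and $\norm{g_k}\ge2(1-\tau)\eps>\eps$.
\end{proof}

\section{Discussion and Future Work}
We have determined, up to logarithms, the trade-off between gradient evaluations and rounds of feedback for deterministic methods that tolerate very small relative errors.
For these methods, the additional mechanisms questioned in \cite{OMT} are essential, but they are needed only $\tilde\Theta(\eps^{-1/2})$ times.
The differential equation avoids this cost because it feels the gradient along its entire path, so no increase of $f$ can be hidden between its queries.

Two questions remain open.
The first is whether Theorem~\ref{thm:lower} holds for all methods when $\tau=0$.
Any polynomial improvement would have to rely on gradients accurate to polynomially many digits.
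For one round, Theorem~\ref{thm:exact} shows that it would also need equally precise coefficients.
The second is the corresponding trade-off under a Lipschitz third derivative, where unlimited feedback gives $\tilde\Theta(\eps^{-5/3})$ \cite{CDHS0,Zhou}.

\end{document}
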